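\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\top}{\mathsf{T}}
\newcommand{\ctop}{\mathsf{H}}
\newcommand{\cj}{\mathsf{C}}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\mS}{\mathbb S}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cT}{\mathcal T}
\newcommand{\Sym}{\mathfrak S}
\newcommand{\la}{\lambda}
\newcommand{\bla}{{\boldsymbol\lambda}}
\newcommand{\be}{{\mathbf e}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\per}{per}

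\title{The sizes of nonsingular systems of generalized Sylvester and $\star$-Sylvester equations: a matching approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study systems of matrix equations with terms $AXB$, $AX^\top B$, $AX^\ctop B$ and $A\overline XB$, in which the unknowns and the right-hand sides have arbitrary sizes and all coefficients can be chosen freely and independently. We determine the sizes for which such a system can be nonsingular and, more generally, its largest rank. This rank is the largest weight of a matching by Young diagrams, subject to a Littlewood--Richardson condition at each unknown and each equation. It is the same for $\top$ and $\ctop$. If all unknowns and right-hand sides are square, of possibly different orders, it does not depend on the transpositions at all. The proof combines an exact formula for the mean square of the minors of a Gaussian system without conjugations with a dual formula of K\"onig type. It also gives a deterministic algorithm, polynomial in the dimensions, that finds integer coefficients of largest rank.
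\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{generalized Sylvester} and \emph{generalized $\star$-Sylvester} equations
\begin{equation}\label{eq:single}
AXB-CXD=E,\qquad AXB-CX^\star D=E,
\end{equation}
where $\star$ is the transpose $\top$ or the conjugate transpose $\ctop$, make sense for complex matrices of many different sizes. An equation, or a system of equations, is \emph{nonsingular} if it has exactly one solution for every right-hand side. For a single equation with rectangular coefficients this property is characterized in \cite{rect}.

For systems, consistency is understood for arbitrary sizes \cite{dk,dfks}. Nonsingularity was characterized by De Ter\'an, Iannazzo, Poloni and Robol \cite{dipr} when all matrices are $n\times n$. Their starting point is a count: every irreducible part of a nonsingular system has as many equations as unknowns. This reduces the problem to periodic systems. They also find that the two stars behave differently. A system with $\star=\ctop$ is nonsingular exactly when a doubled system without stars is nonsingular, and the same statement fails for $\star=\top$ \cite[\S6.3]{dipr}. Rectangular coefficients and conjugated unknowns are listed there as future work.

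When the sizes vary, the count is no longer valid, and a question arises that precedes any spectral criterion: \emph{for which sizes does a nonsingular system exist, and does the answer depend on the star?} We answer it for all systems of the form
\begin{equation}\label{eq:system}
\sum_{t:\ k(t)=k}A_tX_{i(t)}^{s_t}B_t=E_k,\qquad k\in\cK,
\end{equation}
with $s_t\in\{1,\top,\ctop,\cj\}$ and $X^\cj:=\overline X$. The systems of \cite{dipr} are those with two terms in each equation, no exponent $\cj$, and all matrices of one order. Throughout, the coefficients $A_t,B_t$ are unstructured and unrelated to each other.

Our first contribution is a formula for the largest rank of \eqref{eq:system} (Theorem~\ref{thm:matching}). For two-term equations it gives the following rule. Cut each rectangle $E_k$ along a lattice path into two Young diagrams, and hand one to the unknown of each term, transposing the diagram if the term is starred. A nonsingular system exists if and only if the cuts can be made so that the diagrams received by each unknown fill its rectangle, in the sense of the Littlewood--Richardson rule. For $1\times1$ matrices this is the Frobenius--K\"onig theorem. When there are no conjugations, the number of such fillings is, up to an explicit factor, the mean square of the determinant of a system with Gaussian coefficients (Theorem~\ref{thm:gauss}).

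The second contribution is a dual formula, which explains the generic rank deficiency by an overdetermined subsystem (Theorem~\ref{thm:dual}). Together the two formulas show that the largest rank is the same for $\top$ and $\ctop$, that it is exactly half of the largest rank of the doubled system, and that the stars play no role when all unknowns and right-hand sides are square. The third contribution is a deterministic algorithm that constructs coefficients of largest rank (Theorem~\ref{thm:alg}).

If no unknown is transposed or conjugated, the left and the right coefficients form two unrelated representations of a quiver. The existence criterion, the dual formula and the homogeneity of the rank can then be extracted from the work of Schofield, Derksen and Weyman \cite{schofield,dw,dsw}, and existence can be decided by linear programming \cite{cck,vw}. We claim no novelty for that case. Related results are those of Belkale \cite{belkale} on Schubert conditions, which correspond to one unknown, and of Gesmundo, Lysikov and Steffan \cite{gls} on the largest rank of one sum of Kronecker products.

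A transposed term sends columns to rows. It joins the two representations into one, so the results on pairs of independent representations no longer apply to the system. To our knowledge, the largest rank of such systems has not been determined before. Our proof of the dual formula adapts Schofield's argument, and the comparison with the doubled system is in the spirit of a transversality theorem of Belkale and Kumar for isotropic flags \cite{bk}. The Gaussian formula extends the identity of Godsil and Gutman \cite{gg} for the permanent; see \cite{bl} for related averages in Schubert calculus. The algorithm is a local search like that of Geelen \cite{geelen} for matrix completion.

We identify $\C^{m\times n}$ with $\C^m\otimes\C^n$ through $xy^\top\leftrightarrow x\otimes y$. Matrices with no rows or no columns are allowed. The symbol $\Sym_e$ denotes the symmetric group, and $\cyc(\pi)$ the number of cycles of $\pi$.

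Section~\ref{sec:examples} gives two motivating examples, and Section~\ref{sec:prel} the definitions. The main results are stated in Section~\ref{sec:main}. They are proved in Section~\ref{sec:proofs}, using the reductions of Sections~\ref{sec:average} and~\ref{sec:triangular}. Section~\ref{sec:alg} contains the algorithm, and Section~\ref{sec:conc} the conclusions.

\section{Two examples}\label{sec:examples}

Suppose that we want to recover a $5\times5$ matrix $X$ from two compressions $A_1XB_1$ and $A_2XB_2$, of orders $3$ and $4$. There are $9+16=25$ scalar equations in $25$ scalar unknowns. However, the row spaces of $A_1$ and $A_2$ always meet if these matrices have full rank, and so do the column spaces of $B_1$ and $B_2$. Some quantity $u^\top Xw$ is therefore measured twice, and no choice of coefficients gives a nonsingular system. Counting scalars is not enough, even for square unknowns and right-hand sides.

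Next, let $X$ be $1\times4$ and $E$ be $2\times2$ in \eqref{eq:single}. The first equation can be nonsingular: one term can copy the first half of $X$ into the first row of $E$, and the other term the second half into the second row. In the second equation, $A$ is a column and $D$ is a row. There are nonzero vectors with $u^\top A=0$ and $Dw=0$, so a solution exists only if $u^\top Ew=0$. Thus a star can change the admissible sizes.

\section{Shapes, partitions and invariant families}\label{sec:prel}

The \emph{shape} $\mS$ of \eqref{eq:system} consists of all its data except the entries of the matrices. These are the finite sets $\cI$, $\cK$, $\cT$ of unknowns, equations and terms, the maps $i(t)$ and $k(t)$, the exponents $s_t$, and the sizes. We view $\mS$ as a bipartite multigraph with \emph{nodes} $\cI\sqcup\cK$ and edges $\cT$, and write $t\sim v$ if $v\in\{i(t),k(t)\}$. The unknown or right-hand side at the node $v$ has size $m_v\times n_v$. We set
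\[
N_\cI:=\sum_{i\in\cI}m_in_i,\qquad N_\cK:=\sum_{k\in\cK}m_kn_k .
\]
A term is \emph{starred} if $s_t\in\{\top,\ctop\}$. A shape is \emph{linear} if every $s_t$ is $1$ or $\top$. We denote by $\mS^\circ$ the linear shape obtained from $\mS$ by replacing $\ctop$ with $\top$ and $\cj$ with $1$.

Let $c$ be the vector of all entries of the $A_t$ and $B_t$. The left-hand sides of \eqref{eq:system} define an $\R$-linear map $M=M(c):\C^{N_\cI}\to\C^{N_\cK}$. The \emph{generic rank} $\rho(\mS)$ is half of the largest rank of $M(c)$ over $\R$. For a linear shape, $M(c)$ is a complex matrix and $\rho(\mS)$ is its largest rank. The maximum is attained for almost every $c$, and a nonsingular system of shape $\mS$ exists if and only if $\rho(\mS)=N_\cI=N_\cK$.

We identify a partition $\la$ with its Young diagram. It has $|\la|$ boxes, its transpose is $\la'$, and $h_\la$ is the product of its hook lengths. The rectangle with $m$ rows and $n$ columns is written $m\times n$. Let $S_\la$ be the Schur function, and $\chi^\la$ the corresponding character of $\Sym_{|\la|}$. The \emph{Littlewood--Richardson coefficient} $c^\nu_{\la_1,\dots,\la_p}\ge0$ is the coefficient of $S_\nu$ in $S_{\la_1}\cdots S_{\la_p}$. We use the following standard facts \cite[Ch.~I]{macdonald}.
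\begin{enumerate}[(F1)]
\item For $\pi\in\Sym_e$, $m^{\cyc(\pi)}=\sum_{|\nu|=e}S_\nu(1^m)\chi^\nu(\pi)$. Moreover, $\chi^{\nu'}=\sgn\cdot\chi^\nu$ and $\chi^\nu(1)=|\nu|!/h_\nu$.
\item On a subgroup $\Sym_{e_1}\times\dots\times\Sym_{e_p}$ of $\Sym_{e_1+\dots+e_p}$, one has $\chi^\nu(g_1,\dots,g_p)=\sum c^\nu_{\la_1,\dots,\la_p}\prod_j\chi^{\la_j}(g_j)$, the sum being over $|\la_j|=e_j$.
\item The number $w_{m,n}(\nu):=h_\nu S_\nu(1^m)S_{\nu'}(1^n)$ is positive if $\nu\subseteq m\times n$, and zero otherwise. For $\nu=m\times n$ it equals $h_{m\times n}$.
\item $c^{m\times n}_{\la,\mu}$ equals $1$ if $\mu$ is the complement of $\la$ in $m\times n$, rotated by $180^\circ$, and $0$ otherwise. Also, $c^\nu_{\la,\mu}=1$ if the rows of $\nu$ are the sums of those of $\la$ and $\mu$, or if they are the rows of $\la$ and $\mu$ taken together.
\end{enumerate}

\begin{definition}\label{def:matching}
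Let $\bla=(\la_t)_{t\in\cT}$ be a family of partitions, and let $|\bla|:=\sum_t|\la_t|$ be its \emph{weight}. For $t\sim v$, set $\la_{t,v}:=\la_t'$ if $t$ is starred and $v=i(t)$, and $\la_{t,v}:=\la_t$ otherwise. Let $c^\nu_v(\bla)$ be the coefficient of $S_\nu$ in $\prod_{t\sim v}S_{\la_{t,v}}$. The family is a \emph{matching} if for every node $v$ there is $\nu\subseteq m_v\times n_v$ with $c_v^\nu(\bla)>0$. It is \emph{perfect} if one can take $\nu=m_v\times n_v$ for every $v$, that is, if $|\bla|=N_\cI=N_\cK$. The number of perfect matchings, with multiplicities, is
\[
\per(\mS):=\sum_{\bla}\prod_vc_v^{m_v\times n_v}(\bla).
\]
\end{definition}

Now let $\mS$ be linear. To each node $v$ we attach two \emph{vertices} $(v,1)$ and $(v,2)$, with spaces $V_{v,1}=\C^{m_v}$ and $V_{v,2}=\C^{n_v}$. A term $t$, with $i=i(t)$ and $k=k(t)$, gives two \emph{arrows}:
\[
\begin{array}{lll}
A_t:V_{i,1}\to V_{k,1},\quad& B_t^\top:V_{i,2}\to V_{k,2},\quad&\text{if }s_t=1,\\
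A_t:V_{i,2}\to V_{k,1},& B_t^\top:V_{i,1}\to V_{k,2},&\text{if }s_t=\top.
\end{array}
\]
We write $R_a$ for the matrix of the arrow $a:x\to y$, and $d_x:=\dim V_x$. The entries of the $R_a$ are exactly the coordinates of $c$.

\begin{definition}\label{def:admissible}
A \emph{type} is a family of integers $0\le\gamma_x\le d_x$. Its \emph{deficiency} is
\[
\delta(\gamma):=\sum_{k\in\cK}(m_k-\gamma_{k,1})(n_k-\gamma_{k,2})-\sum_{i\in\cI}(m_i-\gamma_{i,1})(n_i-\gamma_{i,2}).
\]
An \emph{invariant family} of type $\gamma$ consists of subspaces $U_x\subseteq V_x$ of dimensions $\gamma_x$ with $R_aU_x\subseteq U_y$ for every arrow $a:x\to y$. The \emph{derived shape} $\mS_\gamma$ has an unknown $\Phi_x$ of size $(d_x-\gamma_x)\times\gamma_x$ for each vertex $x$. For each arrow $a:x\to y$ it has an equation of size $(d_y-\gamma_y)\times\gamma_x$, with two unstarred terms, in $\Phi_x$ and in $\Phi_y$. The type is \emph{admissible} if some system of shape $\mS_\gamma$ is solvable for every right-hand side.
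\end{definition}

\section{Main results}\label{sec:main}

The first result answers the question of the introduction.

\begin{theorem}\label{thm:matching}
For every shape $\mS$, the generic rank $\rho(\mS)$ is the largest weight of a matching. In particular, $\rho(\mS)=\rho(\mS^\circ)$, and a nonsingular system of shape $\mS$ exists if and only if $\mS$ has a perfect matching.
\end{theorem}

For linear shapes there is a quantitative version. Let $\mu_\ell(M)$ be the sum of the squared moduli of the $\ell\times\ell$ minors of $M$.

\begin{theorem}\label{thm:gauss}
Let $\mS$ be linear, and let the entries of all $A_t,B_t$ be independent complex Gaussian variables with mean $0$ and $\E|z|^2=1$. Then
\begin{equation}\label{eq:gauss}
\E\,\mu_\ell(M)=\sum_{|\bla|=\ell}\ \prod_v\ \sum_\nu c_v^\nu(\bla)\,w_{m_v,n_v}(\nu).
\end{equation}
In particular, if $N_\cI=N_\cK$, then $\E|\det M|^2=\per(\mS)\prod_vh_{m_v\times n_v}$.
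\end{theorem}

A matching certifies that the generic rank is large. The next result provides the opposite certificate.

\begin{theorem}\label{thm:dual}
If $\mS$ is linear, then $N_\cK-\rho(\mS)$ is the largest deficiency of an admissible type.
\end{theorem}

Given permutations $\pi_t\in\Sym_d$, for $t\in\cT$, we define a \emph{$d$-fold cover} of $\mS$ as follows. Its nodes are the pairs $(v,j)$, for $j=1,\dots,d$, with the size of $v$. Its term $(t,j)$ has exponent $s_t$, and joins the unknown $(i(t),\pi_t(j))$ to the equation $(k(t),j)$. We also denote by $d\mS$ the shape obtained by multiplying all $m_v$ and $n_v$ by $d$.

\begin{theorem}\label{thm:cover}
If $\mS$ is linear and $\widehat\mS$ is a $d$-fold cover of $\mS$, then $\rho(\widehat\mS)=d\,\rho(\mS)$. Moreover, $\rho(d\mS)=d^2\rho(\mS)$.
\end{theorem}

The \emph{doubled shape} of a linear shape is obtained by adjoining the transpose of every equation and regarding each $X_i^\top$ as a new unknown. It has no stars and, as in any shape, its coefficients are independent.

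\begin{corollary}\label{cor:stars}
\begin{enumerate}[\rm(a)]
\item The doubled shape of a linear shape $\mS$ has generic rank $2\rho(\mS)$.
\item If $m_v=n_v$ for every node $v$, then $\rho(\mS)$ does not depend on the exponents $s_t$.
\end{enumerate}
\end{corollary}

Part (a) says that doubling, although it fails for individual systems with $\star=\top$, always decides correctly whether the sizes allow a nonsingular system. The last result treats three families of two-term shapes. Its third part shows that any description of the possible sizes must contain a description of the nonzero Littlewood--Richardson coefficients.

\begin{corollary}\label{cor:examples}
\begin{enumerate}[\rm(a)]
\item Consider the periodic system $A_kX_kB_k-C_kX_{k+1}D_k=E_k$, for $k=1,\dots,r$, with $X_{r+1}=X_1^s$ and $n\times n$ Gaussian coefficients as in Theorem~{\rm\ref{thm:gauss}}. Then $\E|\det M|^2$ equals $\binom{2n}{n}h_{n\times n}^{2r}$ if $s=1$, and $2^nh_{n\times n}^{2r}$ if $s=\top$.
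\item If $X$ is $m\times n$ and $E$ is $p\times q$, then $AXB-CX^\star D=E$ has generic rank $a(b-a)$, where $a=\min\{m,n,p,q\}$ and $b=\min\{m+n,p+q\}$.
\item Let $\la,\mu,\nu\subseteq m\times n$ be nonempty, with $|\la|+|\mu|+|\nu|=mn$. There is a shape $\mS$ without stars, with two terms in each equation and with a tree as its graph, such that $\per(\mS)=c^{m\times n}_{\la,\mu,\nu}$.
\end{enumerate}
\end{corollary}

\section{Reducing the Gaussian average to a sum over permutations}\label{sec:average}

For $\sigma,\tau\in\Sym_e$, let $[\sigma,\tau]$ be the operator on $(\C^m\otimes\C^n)^{\otimes e}$ that permutes the factors $\C^m$ by $\sigma$ and the factors $\C^n$ by $\tau$. Its trace is $m^{\cyc(\sigma)}n^{\cyc(\tau)}$.

\begin{lemma}\label{lem:trace}
For all $\sigma,\tau\in\Sym_e$,
\[
\sum_{\pi\in\Sym_e}\sgn(\pi)\tr\bigl([\pi,\pi][\sigma,\tau]\bigr)=\sgn(\tau)\sum_{|\nu|=e}w_{m,n}(\nu)\chi^\nu(\sigma^{-1}\tau).
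\]
\end{lemma}
\begin{proof}
Write $\sgn(\pi)=\sgn(\tau)\sgn(\pi\tau)$. By (F1), the left-hand side is
\[
\sgn(\tau)\sum_{\nu,\kappa}S_\nu(1^m)S_{\kappa'}(1^n)\sum_\pi\chi^\nu(\pi\sigma)\chi^\kappa(\pi\tau).
\]
By the orthogonality relations, the inner sum vanishes for $\kappa\ne\nu$, and equals $h_\nu\chi^\nu(\sigma^{-1}\tau)$ for $\kappa=\nu$.
\end{proof}

For a family $\be=(e_t)$ of nonnegative integers, set $G_\be:=\prod_t\Sym_{e_t}$ and $e_v:=\sum_{t\sim v}e_t$. For $g\in G_\be$, let $g_v\in\Sym_{e_v}$ be the permutation with blocks $g_t$, for $t\sim v$. Let $\varepsilon(g)$ be the product of $\sgn(g_t)$ over the starred terms.

\begin{lemma}\label{lem:average}
Under the assumptions of Theorem~{\rm\ref{thm:gauss}},
\[
\E\,\mu_\ell(M)=\sum_{\be:\ \sum_te_t=\ell}\ \frac1{|G_\be|}\sum_{g\in G_\be}\varepsilon(g)\prod_v\sum_{|\nu|=e_v}w_{m_v,n_v}(\nu)\chi^\nu(g_v).
\]
\end{lemma}
\begin{proof}
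Write $M=\sum_tM_t$. The only nonzero block of $M_t$ is $A_t\otimes B_t^\top$, preceded by the exchange of the two tensor factors if $t$ is starred. Let $P$ and $Q$ be the orthogonal projectors onto the alternating tensors of $(\C^{N_\cI})^{\otimes\ell}$ and $(\C^{N_\cK})^{\otimes\ell}$. Then $\mu_\ell(M)=\|QM^{\otimes\ell}P\|_F^2$. The product $Q(M_{t_1}\otimes\dots\otimes M_{t_\ell})P$ does not depend on the order of $t_1,\dots,t_\ell$, so
\[
QM^{\otimes\ell}P=\sum_\be\frac{\ell!}{|G_\be|}\,QM_\be P,\qquad M_\be:=\bigotimes_tM_t^{\otimes e_t}.
\]
The distribution of each $A_t$ is invariant under multiplication by a unimodular scalar. Hence different summands are uncorrelated, and
\begin{equation}\label{eq:expand}
\E\,\mu_\ell(M)=\sum_\be\frac{\ell!^2}{|G_\be|^2}\,\E\tr\bigl(Q_\be M_\be P_\be M_\be^\ctop\bigr).
\end{equation}
Here $P_\be$ is the compression of $P$ to $\bigotimes_{i\in\cI}(\C^{m_i}\otimes\C^{n_i})^{\otimes e_i}$, the summand of the tensor power on which $M_\be$ acts. Only the permutations that preserve the node of every factor contribute to it, so
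\[
P_\be=\frac1{\ell!}\bigotimes_{i\in\cI}\ \sum_{\pi\in\Sym_{e_i}}\sgn(\pi)[\pi,\pi].
\]
The same formula, with $\cK$ in place of $\cI$, gives $Q_\be$.

For a standard complex Gaussian matrix $A$, Wick's formula reads
\[
\E\bigl[A^{\otimes e}Z(A^\ctop)^{\otimes e}\bigr]=\sum_{\sigma\in\Sym_e}\tr(Z\sigma^{-1})\,\sigma ,
\]
where $\sigma$ permutes the tensor factors. Applying it to every $A_t$ and $B_t^\top$, we get
\begin{equation}\label{eq:wick}
\E\tr\bigl(Q_\be M_\be P_\be M_\be^\ctop\bigr)=\sum_{\sigma,\tau\in G_\be}\tr\bigl(Q_\be[\sigma,\tau]\bigr)\,\tr\bigl(P_\be[\tilde\sigma^{-1},\tilde\tau^{-1}]\bigr),
\end{equation}
where $(\tilde\sigma_t,\tilde\tau_t)$ is $(\tau_t,\sigma_t)$ for starred $t$, and $(\sigma_t,\tau_t)$ otherwise.

Both traces are products over nodes, and Lemma~\ref{lem:trace} evaluates each factor. Set $g:=\sigma^{-1}\tau$. The permutation $\tilde\sigma_t\tilde\tau_t^{-1}$ has the cycle type of $g_t$, so the characters at the node $v$ are evaluated at $g_v$. The signs multiply to $\prod_t\sgn(\tau_t)\sgn(\tilde\tau_t)=\varepsilon(g)$. Each $g$ comes from $|G_\be|$ pairs $(\sigma,\tau)$. Substituting \eqref{eq:wick} into \eqref{eq:expand} gives the result.
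\end{proof}

\section{Reduction to a block triangular system}\label{sec:triangular}

The shape $\mS$ is linear in Sections~\ref{sec:invariant} and~\ref{sec:stationary}.

\subsection{Invariant families}\label{sec:invariant}

Given an invariant family $U$, set
\[
W_v:=U_{v,1}\otimes V_{v,2}+V_{v,1}\otimes U_{v,2},\qquad W_\cI:=\bigoplus_{i\in\cI}W_i,\qquad W_\cK:=\bigoplus_{k\in\cK}W_k .
\]
Every term, starred or not, maps $W_{i(t)}$ into $W_{k(t)}$. Thus $M$ is block triangular in suitable bases, with a diagonal block
\[
M_U:\ \C^{N_\cI}/W_\cI\longrightarrow\C^{N_\cK}/W_\cK .
\]
If $U$ has type $\gamma$, then $M_U$ has $\delta(\gamma)$ more rows than columns. The following argument is due to Schofield \cite{schofield}.

\begin{lemma}\label{lem:admissible}
If $\gamma$ is admissible, then for every $c$ there is an invariant family of type $\gamma$. Consequently, $N_\cK-\rank M(c)\ge\delta(\gamma)$ for every $c$.
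\end{lemma}
\begin{proof}
In the equation of $\mS_\gamma$ attached to $a:x\to y$, the left coefficient of $\Phi_y$ and the right coefficient of $\Phi_x$ are square. Surjectivity is an open condition, so we may take them invertible, and then multiply the equation by their inverses. We obtain a surjective map of the form
\begin{equation}\label{eq:derived}
(\Phi_x)_x\longmapsto\bigl(\Phi_yR_a^{11}-R_a^{22}\Phi_x\bigr)_{a:x\to y}.
\end{equation}
Partition each $R_a$ as a $2\times2$ block matrix whose block $R_a^{11}$ is $\gamma_y\times\gamma_x$. The ranges of the matrices $\left[\begin{smallmatrix}I\\\Phi_x\end{smallmatrix}\right]$ form an invariant family if and only if
\[
\Phi_yR_a^{11}-R_a^{22}\Phi_x+\Phi_yR_a^{12}\Phi_x=R_a^{21}\qquad\text{for all }a:x\to y.
\]
Take the diagonal blocks from \eqref{eq:derived} and the other blocks zero. Then $\Phi=0$ is a solution, and the derivative with respect to $\Phi$ is surjective. By the implicit function theorem, all $c$ in a nonempty open set have an invariant family of type $\gamma$.

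The set of all $c$ with this property is the projection of a closed subvariety along a product of Grassmannians. It is therefore Zariski closed, so it is the whole space. Finally, the cokernel of $M$ maps onto that of $M_U$, which has dimension at least $\delta(\gamma)$.
\end{proof}

\subsection{Stationary points}\label{sec:stationary}

We now construct an invariant family for which the last bound is attained. Fix $c$, and choose sets $\alpha$ and $\beta$ of rows and columns such that $M_{\alpha\beta}(c)$ is nonsingular of order $\rank M(c)$. Let $\beta^c$ be the set of the remaining columns, let $\xi\in\C^{\beta^c}$, and write $z=(c,\xi)$. Keeping $\alpha$ and $\beta$ fixed, we define the tuple $X=(X_i)\in\C^{N_\cI}$ by
\[
X_{\beta^c}:=\xi,\qquad X_\beta:=-M_{\alpha\beta}^{-1}M_{\alpha\beta^c}\,\xi .
\]
It is a rational function of $z$, regular where $\Delta:=\det M_{\alpha\beta}\ne0$. It satisfies $MX=0$ wherever, in addition, $\rank M=|\alpha|$.

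We attach a matrix $Y_x(z)$ with $d_x$ rows to every vertex. For an unknown $i$, set $Y_{i,1}:=X_i$ and $Y_{i,2}:=X_i^\top$. For a vertex $y$ of an equation, let $Y_y$ be the block row formed by the matrices $R_aY_x$, for all arrows $a:x\to y$. Thus $Y_{k,1}$ consists of the blocks $A_tX_{i(t)}^{s_t}$, and $Y_{k,2}$ of the blocks $(X_{i(t)}^{s_t}B_t)^\top$, for $k(t)=k$. The subspaces $U_x:=\range Y_x$ form an invariant family.

We call $z$ \emph{stationary} if, on every coordinate line through $z$, the ranks of $M$ and of all $Y_x$ are constant near $z$.

\begin{lemma}\label{lem:stationary}
If $z$ is stationary, then the type $\gamma$ of $U$ is admissible and $N_\cK-\rank M(c)=\delta(\gamma)$.
\end{lemma}
\begin{proof}
A dot denotes the derivative at $z$ in a direction $(\dot c,\dot\xi)$. We first claim that, for every direction,
\begin{equation}\label{eq:firstorder}
\dot MX+M\dot X=0,\qquad \dot Y_x(\ker Y_x)\subseteq U_x\quad\text{for all }x.
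\end{equation}
On a coordinate line, $MX=0$ holds near $z$, and every null vector of $Y_x$ extends to a holomorphic null vector, because the rank is constant. Differentiating gives \eqref{eq:firstorder} for coordinate directions. Both conditions are linear in the direction, so the claim follows.

\emph{The range of $M$ contains $W_\cK$.} The $k$th component of $\dot MX$ is
\[
\sum_{t:\ k(t)=k}\dot A_t\bigl(X_{i(t)}^{s_t}B_t\bigr)+\bigl(A_tX_{i(t)}^{s_t}\bigr)\dot B_t .
\]
The matrices $\dot A_t$ and $\dot B_t$ are arbitrary and independent. Hence $\dot MX$ runs through exactly $W_\cK$ as $\dot c$ varies. By \eqref{eq:firstorder}, $W_\cK\subseteq\range M$. Therefore $M$ and $M_U$ have isomorphic cokernels.

\emph{The block $M_U$ is injective.} Let $Z=(Z_i)$ satisfy $MZ\in W_\cK$. Choose $\dot c$ with $\dot MX=-MZ$, and choose $\dot\xi=Z_{\beta^c}$. Then $M(\dot X-Z)=0$, and $\dot X-Z$ is supported on $\beta$. The columns $\beta$ of $M$ are independent, so $\dot X=Z$. By \eqref{eq:firstorder}, $Z_i$ maps $\ker X_i$ into $\range X_i$. This is equivalent to $Z_i\in W_i$. Hence $M_U$ is injective, and its cokernel has dimension $\delta(\gamma)$.

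\emph{The type is admissible.} Take any $\dot c$, with $\dot\xi=0$. By \eqref{eq:firstorder}, the rule $Y_xu\mapsto\dot Y_xu+U_x$ defines a linear map $\Phi_x:U_x\to V_x/U_x$. For an arrow $a:x\to y$, let $R_a^{11}:U_x\to U_y$ and $R_a^{22}:V_x/U_x\to V_y/U_y$ be induced by $R_a$. The matrix $R_aY_x$ is a block of $Y_y$, with derivative $\dot R_aY_x+R_a\dot Y_x$. Reducing modulo $U_y$, we get
\[
\bigl(\Phi_yR_a^{11}-R_a^{22}\Phi_x\bigr)u=\dot R_au+U_y\qquad\text{for all }u\in U_x .
\]
The matrices $\dot R_a$ are arbitrary and independent, so the map \eqref{eq:derived} is surjective.
\end{proof}

\subsection{Linearizing the conjugations}

Let $\mS$ be any shape. Write $M(X)=M_0X+M_1\overline X$, where the complex matrix $M_1$ collects the terms with $s_t\in\{\ctop,\cj\}$, and $M_0$ the others. Then $M_0+M_1$ and $M_0-M_1$ are matrices of systems of shape $\mS^\circ$.

\begin{lemma}\label{lem:conj}
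The rank of $M$ over $\R$ equals the rank of a system whose shape is a fixed $2$-fold cover of $\mS^\circ$. If $c$ is real, it also equals $\rank(M_0+M_1)+\rank(M_0-M_1)$.
\end{lemma}
\begin{proof}
In the coordinates $(X,\overline X)$, the complexification of $M$ has matrix
\[
\begin{bmatrix}M_0&M_1\\\overline M_1&\overline M_0\end{bmatrix}.
\]
This is the matrix of a system on the cover in which $\pi_t$ exchanges the two sheets exactly when $s_t\in\{\ctop,\cj\}$. For real $c$, the map $M$ acts as $M_0+M_1$ on the real part of $X$, and as $M_0-M_1$ on the imaginary part.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

We treat linear shapes first, and return to conjugations once Theorem~\ref{thm:cover} is available.

\begin{proof}[Proof of Theorem~{\rm\ref{thm:gauss}}]
Expand each $\chi^\nu(g_v)$ in Lemma~\ref{lem:average} by (F2). Every term $t$ then carries two partitions of $e_t$, say $\la$ from its equation and $\kappa$ from its unknown. The average of $\chi^\la(g_t)\chi^\kappa(g_t)$ over $g_t$ is $1$ if $\kappa=\la$, and $0$ otherwise. For a starred term there is an additional factor $\sgn(g_t)$, and by (F1) the condition becomes $\kappa=\la'$. This gives \eqref{eq:gauss}.

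By (F3), the nonzero summands of \eqref{eq:gauss} are those for which $\bla$ is a matching. If $\ell=N_\cI=N_\cK$, only the full rectangles $\nu=m_v\times n_v$ contribute, and the last assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:matching}} for linear shapes]
We have $\rho(\mS)\ge\ell$ if and only if some $\ell\times\ell$ minor of $M$ is a nonzero polynomial in $c$. This is equivalent to $\E\,\mu_\ell(M)>0$. All summands of \eqref{eq:gauss} are nonnegative, so it is also equivalent to the existence of a matching of weight $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:dual}}]
Lemma~\ref{lem:admissible} gives $N_\cK-\rho(\mS)\ge\delta(\gamma)$ for every admissible $\gamma$. For the converse, choose $\alpha,\beta$ of cardinality $\rho(\mS)$ with $\Delta\not\equiv0$. On the set where $\Delta\ne0$, the rank of $M$ is constant. Choose $z$ in this set that maximizes
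\[
\varphi(z):=\sum_x\rank Y_x(z).
\]
No rank can decrease near $z$, so all of them are constant near $z$. Hence $z$ is stationary, and Lemma~\ref{lem:stationary} applies.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:cover}}]
A matching of $\mS$ gives a matching of $\widehat\mS$, by setting $\la_{(t,j)}:=\la_t$. Thus
\begin{equation}\label{eq:coverlower}
\rho(\widehat\mS)\ge d\,\rho(\mS)
\end{equation}
for every linear shape and each of its covers. Let $\gamma$ be admissible with $\delta(\gamma)=N_\cK-\rho(\mS)$, and let $\widehat\gamma$ be the type of $\widehat\mS$ that equals $\gamma$ on every sheet. The derived shape $\widehat\mS_{\widehat\gamma}$ is a $d$-fold cover of $\mS_\gamma$. By \eqref{eq:coverlower}, applied to $\mS_\gamma$, the type $\widehat\gamma$ is admissible. Its deficiency is $d\,\delta(\gamma)$, so Lemma~\ref{lem:admissible} gives $\rho(\widehat\mS)\le d\,\rho(\mS)$.

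For $d\mS$, take the coefficients $A_t\otimes I_d$ and $B_t\otimes I_d$. Split the factor $\C^{d\times d}$ of all unknowns and right-hand sides into symmetric and skew-symmetric matrices. The system decouples into $d(d+1)/2$ copies of the original one, and $d(d-1)/2$ copies of the system in which the starred terms have changed sign. For almost every $c$, both have rank $\rho(\mS)$. Thus $\rho(d\mS)\ge d^2\rho(\mS)$ for every linear shape. Since $(d\mS)_{d\gamma}=d(\mS_\gamma)$, the type $d\gamma$ is admissible. Its deficiency is $d^2\delta(\gamma)$, which gives the opposite inequality.
\end{proof}

\begin{proof}[Proof of Theorem~{\rm\ref{thm:matching}} for arbitrary shapes]
The shapes $\mS$ and $\mS^\circ$ have the same matchings, so it suffices to show that $\rho(\mS)=\rho(\mS^\circ)$. By Lemma~\ref{lem:conj} and Theorem~\ref{thm:cover}, the rank of $M$ over $\R$ is at most $2\rho(\mS^\circ)$. For almost every real $c$, both $M_0+M_1$ and $M_0-M_1$ have rank $\rho(\mS^\circ)$, and the bound is attained.
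\end{proof}

\begin{proof}[Proof of Corollary~{\rm\ref{cor:stars}}]
Take the $2$-fold cover in which $\pi_t$ exchanges the sheets exactly for the starred terms. Transpose all unknowns and equations of the second sheet. This does not change the generic rank, and it produces the doubled shape. Hence (a) follows from Theorem~\ref{thm:cover}.

In (b) we may assume that $\mS$ is linear. Let $\mS^1$ be obtained by setting all exponents equal to $1$, which is possible because the unknowns are square. As transposition changes no size, the doubled shape of $\mS$ is a $2$-fold cover of $\mS^1$. Therefore $2\rho(\mS)=2\rho(\mS^1)$.
\end{proof}

\begin{proof}[Proof of Corollary~{\rm\ref{cor:examples}}]
(a) The graph is a cycle with $2r$ nodes. By (F4), a perfect matching is determined by one partition $\la\subseteq n\times n$, which is complemented at each node, and all multiplicities are $1$. Complementation commutes with transposition. For $s=1$ every $\la$ closes up around the cycle, and there are $\binom{2n}n$ of them. For $s=\top$ we need $\la=\la'$, and there are $2^n$ such partitions. Now apply Theorem~\ref{thm:gauss}.

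(b) We may assume that $\star=\top$. Transposing $X$ exchanges $m$ and $n$, and transposing $M$ exchanges $(m,n)$ and $(p,q)$. So we may also assume that $a=m$, and the claim is that $\rho=m\min\{n,p+q-m\}$.

The matrix $A$ has $m$ columns and $D$ has $m$ rows. The range of $M$ lies in $\range A\otimes\C^q+\C^p\otimes\range D^\top$, whose dimension is at most $m(p+q-m)$. Also $\rho\le mn$. For the converse, let $u=\min\{n,q\}$ and $w=\min\{n-u,p-m\}$. Assign the rectangle $m\times u$ to the first term and $w\times m$ to the second. At the equation, their rows taken together fit in $p\times q$. At the unknown, the sum of $m\times u$ and $m\times w$ fits in $m\times n$. By (F4) this is a matching, and its weight is $m(u+w)=m\min\{n,p+q-m\}$.

(c) Start from one $m\times n$ unknown, and attach a path to it for each $\kappa_0\in\{\la,\mu,\nu\}$. The $j$th node of the path has the size of the smallest rectangle containing $\kappa_{j-1}$, and $\kappa_j$ is the complement of $\kappa_{j-1}$ in that rectangle. The number of distinct nonzero parts drops by one at each step, and the path ends when $\kappa_j$ is empty. The nodes are alternately equations and unknowns. If the last one is an equation, we add a row to it and append an unknown of the size of that row. Then every equation has two terms.

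In a perfect matching, the last node of a path receives its whole rectangle. By (F4), all partitions along the path are then forced, with multiplicity $1$, and the central unknown receives $\kappa_0$. Hence $\per(\mS)=c^{m\times n}_{\la,\mu,\nu}$.
\end{proof}

\section{A polynomial time algorithm for finding the coefficients}\label{sec:alg}

Lemmas~\ref{lem:admissible} and~\ref{lem:stationary} show that $M$ has the largest possible rank at \emph{every} stationary point. It is therefore enough to change one entry at a time until no change helps. We assume that $N_\cI\ge1$, and set
\[
D:=\sum_v(m_v+n_v),\qquad L:=(N_\cI+1)(D+1).
\]
The algorithm works with the linear shape $\mS^\circ$, in exact arithmetic.
\begin{enumerate}
\item Set $z=(c,\xi)=0$ and $\alpha=\beta=\emptyset$.
\item Examine all points $z'=(c',\xi')$ obtained by replacing one coordinate of $z$ with an element of $\{0,\dots,L-1\}$.
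\begin{enumerate}
\item If some $z'$ has $\rank M(c')>\rank M(c)$, set $c=c'$, choose new sets $\alpha,\beta$, set $\xi=0$, and repeat Step 2.
\item Otherwise, if some $z'$ has $\Delta(c')\ne0$ and $\varphi(z')>\varphi(z)$, set $z=z'$ and repeat Step 2.
\end{enumerate}
\item When neither move is possible, find $\theta\in\{1,\dots,N_\cI+1\}$ such that $M_0+\theta M_1$ and $M_0-\theta M_1$ both have rank at least $|\alpha|$. Multiply by $\theta$ the coefficients $A_t$ of the terms with $s_t\in\{\ctop,\cj\}$, and return the coefficients.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every shape $\mS$ with $N_\cI\ge1$, the algorithm returns integer coefficients between $0$ and $(N_\cI+1)L$ that attain the generic rank. The number of bit operations is polynomial in $D$ and in the numbers of nodes and terms.
\end{theorem}
\begin{proof}
Each move increases the pair $(\rank M,\varphi)$ lexicographically. Since $\rank M\le N_\cI$ and $\varphi\le D$, there are fewer than $L$ moves. Each move requires polynomially many ranks and solutions of linear systems, and by Cramer's rule the data have polynomially many bits. This gives the bound on the cost.

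We show that the point $z$ reached at the end of Step 2 is stationary. Consider a coordinate line through $z$, parametrized by the coordinate that varies. The entries of $M$ are affine on this line, so its minors have degree at most $N_\cI<L$. Those of order $|\alpha|+1$ vanish at $0,\dots,L-1$, because move (a) is not possible. Hence they vanish on the line, and $\rank M$ is constant near $z$.

Suppose that the rank of some $Y_x$ is not constant near $z$ on the line. Then $Y_x$ has a minor of order $\rank Y_x(z)+1$ that does not vanish identically there. For every other vertex $y$, choose a minor of $Y_y$ of order $\rank Y_y(z)$ that is nonzero at $z$. The entries of $\Delta X$ are polynomials of degree at most $N_\cI$ on the line, so those of the matrices $\Delta Y_x$ and $\Delta Y_y$ have degree at most $N_\cI+1$. Multiply $\Delta$ by the chosen minors of these matrices. The orders of the minors add up to at most $D$, so we obtain a nonzero polynomial of degree at most $N_\cI+(N_\cI+1)D<L$. It is nonzero at one of $0,\dots,L-1$. There, move (b) is possible, which is a contradiction.

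Thus $z$ is stationary, and $|\alpha|=\rho(\mS^\circ)$ by Lemmas~\ref{lem:admissible} and~\ref{lem:stationary}. The polynomial $\det(M_0+\theta M_1)_{\alpha\beta}$ has degree at most $N_\cI$ in $\theta$, and is nonzero at $\theta=1$. Each of its roots excludes at most one candidate in Step 3, so a suitable $\theta$ exists. By Lemma~\ref{lem:conj}, the returned system has rank $2\rho(\mS^\circ)=2\rho(\mS)$ over $\R$.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}

For systems of matrix equations with independent, unstructured coefficients, we have determined which sizes allow a nonsingular system. The generic rank is the maximum weight of a matching by Young diagrams, and its deficiency is certified by an admissible type. Transposing an unknown transposes a diagram, while conjugating it has no effect. Coefficients that attain the generic rank can be constructed deterministically in time polynomial in the dimensions.

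These results concern the largest rank. They do not give a spectral test for a system with prescribed coefficients, as \cite{dipr} does in the $n\times n$ case. They also exclude systems in which several terms share a coefficient, such as $AX+X^\star A=E$, and unknowns that are required to be symmetric or Hermitian. Extending the matching formula to these two settings is a natural next step.

\end{document}
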